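\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\conv}{conv}
\newcommand{\Q}{\mathcal Q}
\newcommand{\Rn}{\mathfrak R_n}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{When Can a Nonparametric Z-Estimand Be Debiased?\\
Accretivity and the Exact Order of the Remainder}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Automatic debiased machine learning estimates a smooth functional of an M-estimand with error $n^{-1/2}+\tau^2$, where $\tau$ is the learning rate of classes containing the M-estimand and its Riesz representer. We determine what becomes of this guarantee for Z-estimands, such as solutions of Bellman and instrumental variable equations, when the classes satisfy no closedness condition. We treat linear equations in a real-valued function, over any family of bounded, noisy designs that is preserved by relabeling states and pooling subpopulations. The error is of second order if and only if the Jacobian is uniformly definite: symmetry is unnecessary, and a bounded inverse is insufficient. More generally, outside one borderline case, the minimax error is $n^{-1/2}+\tau^{1+\kappa/2+o(1)}$. Here $\kappa$ is the supremum of the $p\le2$ for which the Jacobian or its adjoint is, up to sign, strongly accretive in $L^p$, and $\kappa=0$ if there is no such $p$. The familiar $n^{-1/4}$ requirement therefore becomes $n^{-1/(2+\kappa)}$. One estimator attains all of these exponents without knowing $\kappa$, and is efficient beyond the threshold. Bellman equations realize every $\kappa\in(1,2]$, while instrumental variable equations have $\kappa=0$ even when well conditioned. We also give efficient estimators for nonlinear, vector-valued monotone equations.
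\end{abstract}

\section{Introduction}

Many parameters in causal inference, econometrics and reinforcement learning are averages of an unknown function. Debiased machine learning corrects a plug-in estimate so that the error in this function enters only at second order \citep{dml}. The correction involves one more function, a Riesz representer, which can itself be learned from data \citep{cns}. \citet{source} carry out this program for smooth functionals of general M-estimands. In their setting both functions minimize strongly convex risks, so it is enough that they lie in classes of limited size. If each class has at most $e^{n\tau^2}$ members, risk minimization learns both at rate $\tau$, and the debiased estimator has error $n^{-1/2}+\tau^2$. Root-$n$ inference follows once $\tau=o(n^{-1/4})$.

Those authors ask which structural features of a parameter make this possible. They also suggest that their theory extends to \emph{Z-estimands}, which solve an estimating equation rather than minimize a risk. Value functions and instrumental variable regressions are the leading examples. The second-order expansion does carry over. The difficulty is that there is no longer a loss with which to learn either function. Existing general theory fills this gap by assuming \emph{closedness}, also called completeness: the unknown operator must map every candidate function into another small, known class. If the classes are only assumed to contain the truth, the best general bound we know of is the first-order bound $\tau$ \citep{uehara,kmu}.

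We show that the attainable order is decided by a classical property of the Jacobian $J$. For $1<p<\infty$, an operator is \emph{strongly accretive in $L^p$} if, for some $\lambda>0$,
\begin{equation}\label{eq:acc}
E\bigl[\sgn v(X)\,|v(X)|^{p-1}\,(Jv)(X)\bigr]\ge\lambda\,E|v(X)|^p\quad\text{for all bounded }v .
\end{equation}
For $p=2$ this is the lower bound on the Hessian in Condition A6 of \citet{source}, without symmetry. Write $p'=p/(p-1)$, and let $\kappa$ be the supremum of $\min(p,p')$ over the $p$ for which $J$ or $-J$ satisfies \eqref{eq:acc}. There are three regimes.
\begin{center}
\begin{tabular}{lll}
\toprule
Strongly accretive, up to sign, in & Minimax error & Threshold for $\tau$\\
\midrule
$L^2$ & $n^{-1/2}+\tau^2$ & $n^{-1/4}$\\
some $L^p$, but not $L^2$ & $n^{-1/2}+\tau^{1+\kappa/2+o(1)}$ & $n^{-1/(2+\kappa)}$\\
no $L^p$ (borderline case excluded) & $\tau^{1+o(1)}$ & $n^{-1/2}$\\
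\bottomrule
\end{tabular}
\end{center}
All three regimes contain problems with a bounded inverse Jacobian, a bounded influence function and an exactly doubly robust remainder. These familiar properties do not distinguish them.

\subsection{Contributions of this work}

\begin{enumerate}[label=(\roman*)]
\item We prove that, for linear equations in a real-valued function, a second-order error is attainable if and only if the Jacobian is uniformly definite (Theorem~\ref{thm:iff}).
\item We determine the minimax exponent when it is not (Theorem~\ref{thm:exp}). The exponents that occur are exactly $\{1\}\cup(3/2,2]$.
\item We construct one estimator that attains every exponent and is efficient beyond the corresponding threshold (Theorem~\ref{thm:lin}). Its test functions are generated from the candidates themselves.
\item We extend automatic debiasing to nonlinear, vector-valued monotone equations (Theorem~\ref{thm:nonlin}). For pointwise systems, the dividing line is whether the convex hull of the Jacobians contains a singular matrix (Corollary~\ref{cor:hull}).
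\end{enumerate}

Section~\ref{sec:overview} describes the problem and related work. Section~\ref{sec:minimax} gives the minimax theory. Section~\ref{sec:est} defines the estimator, and Section~\ref{sec:theory} analyzes it. Proofs are in the appendices.

\section{Overview of the problem}\label{sec:overview}

\subsection{Z-estimands and their representers}

We observe $n$ independent copies of $Z=(X,X',A,A',Y,W)\sim P_0$. The states $X,X'$ lie in a common space $\mathcal X$, and the other variables are real. The Z-estimand $\theta_0$ and the target are defined by
\begin{equation}\label{eq:model}
E[\rho(Z,\theta_0)\mid X]=0,\qquad \rho(Z,\theta)=A\theta(X)+A'\theta(X')-Y,\qquad \Psi(P_0)=E[m(Z,\theta_0)],
\end{equation}
with $m(Z,\theta)=W\theta(X)$. The weight $W$ may take either sign, as in a contrast between subpopulations. Norms $\|\cdot\|_p$ and the inner product $\ip\cdot\cdot$ refer to the law of $X$, and $\|\cdot\|=\|\cdot\|_2$. We write $\lesssim$ and $\asymp$ for relations up to constants that do not depend on $n$, $\tau$ or the classes.

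The Jacobian is $Jv=E[Av(X)+A'v(X')\mid X]$, and the representer $\alpha_0$ solves $J^*\alpha_0=E[W\mid X]$. The debiased moment $\Gamma(\theta,\alpha)=m(Z,\theta)-\alpha(X)\rho(Z,\theta)$ satisfies
\begin{equation}\label{eq:dr}
P_0\Gamma(\theta,\alpha)-\Psi(P_0)=\ip{\alpha_0-\alpha}{J(\theta-\theta_0)} .
\end{equation}
We put $\chi_0=\Gamma(\theta_0,\alpha_0)-\Psi(P_0)$.

To see why \eqref{eq:dr} does not settle the matter, suppose that no state is observed twice and that the names of the states carry no information. A state is then recognized only through the values that the candidate functions assign to it. The data reveal averages of $Jv$ over level sets of the candidates, rather than $Jv$ itself. Such averaging can destroy invertibility. It preserves \eqref{eq:acc}, because the multiplier there is a function of $v$. Our main technical result is a converse: inequalities of the form \eqref{eq:acc} are the only obstruction to making these averages vanish.

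\subsection{Examples}

\begin{example}[Bellman equations]\label{ex:bell}
With $A=1$ and $A'=-\gamma$, where $0<\gamma<1$, the solution is the discounted value function of a Markov chain with transitions $X\to X'$ and rewards $Y$. The sampling law of $X$ need not be stationary.
\end{example}

\begin{example}[Instrumental variables]\label{ex:iv}
With $A=0$ and $A'=1$, equation \eqref{eq:model} is the nonparametric regression of $Y$ on an endogenous variable $X'$ with instrument $X$.
\end{example}

\begin{example}[Pointwise equations]\label{ex:pt}
With $A'=0$, the solution is the conditional Wald ratio $E[Y\mid X]/E[A\mid X]$. If $E[A\mid X]>0$, it is an M-estimand with loss $A\theta^2/2-Y\theta$. Matrix-valued $A$ gives systems of conditional estimating equations.
\end{example}

\subsection{Related work}

Adversarial estimators for conditional moment equations are analyzed by \citet{dikkala}. Second-order guarantees for functionals are obtained under closedness conditions by \citet{uehara}, \citet{kmu} and \citet{bennettdr}. \citet{bennettiv} avoid closedness by assuming that a further function, a Lagrange multiplier, lies in a small class. For Bellman equations, definiteness under stationary sampling goes back to \citet{tvr}, and \citet{vk} exploit it through reweighting. We know of no earlier result that identifies the attainable order without such assumptions.

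Lower bounds for black-box debiasing are given by \citet{bkw} and \citet{js}, who take accurate nuisance estimates as given. \citet{gu} and \citet{hu} start instead from function classes of given complexity, as we do, and determine minimax rates in the partially linear model. The nuisances in those works are regressions or risk minimizers, so the phenomenon studied here does not arise.

The closest arguments come from offline reinforcement learning. \citet{xj} compare candidates through aggregated Bellman equations. \citet{fksx} and \citet{jia} hide fine structure by randomly relabeling states, a device related to \citet{rr}, and we use it in Lemma~\ref{lem:test}. Geometric amplification along a chain appears in \citet{wfk}. Those lower bounds concern learning when only the value function lies in a known class. Here the representer does too, so first-order accuracy is always available and the question is what can be gained beyond it. Our construction for general operators rests on a variant of the positivity theorem of \citet{polya}; see \citet{emt} for related results on positive solutions of polynomial equations.

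\section{Accretivity and the minimax order of debiasing}\label{sec:minimax}

\subsection{Conditions on the family of designs}

A \emph{design} is a law $Q$ of $(X,X',A,A')$ on a finite state space, of any size, in which every state has positive probability. It determines the Jacobian $J_Q$. What the analyst knows about the equation is described by a nonempty family $\Q$ of designs. To \emph{pool} finitely many designs is to place them on disjoint state spaces and form a mixture with arbitrary weights.

\begin{enumerate}[label=\textbf{A\arabic*)},ref=A\arabic*]
\item\label{A1} \emph{(Boundedness and identification).} There is $L\ge1$ such that, for every $Q\in\Q$, we have $|A|,|A'|\le L$ and $Q_{X'}\le LQ_X$, and $J_Q$ is invertible.
\item\label{A2} \emph{(Relabeling and pooling).} $\Q$ is closed under bijective relabeling of states and under pooling.
\item\label{A3} \emph{(Noise).} There are constants $a,a'$ such that, for every $Q\in\Q$,
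\[\pi(Q):=\min_xQ\{(X',A,A')=(x,a,a')\mid X=x\}>0 .\]
\end{enumerate}

Condition~\ref{A1} bounds $J_Q$ and $J_Q^*$ by $B:=2L^2$ on every $L^p$. Condition~\ref{A2} says that an assumption holding in each of several subpopulations also holds in their union. Bounds on $\|J^{-1}\|$, on the discount factor or on $dQ_{X'}/dQ_X$ have this property. Condition~\ref{A3} asks for an arbitrarily small chance of an uninformative transition, and is used only for lower bounds. Some condition of this kind is needed: if $A$ in Example~\ref{ex:pt} were known to be a function of $X$, dividing by it would give an ordinary regression.

Throughout, $n\ge300$ and $\sqrt{(\log n)/n}\le\tau\le1$. Define
\[
\Rn(\tau)=\sup_{\mathcal X,\Theta,\mathcal A}\ \inf_{\widehat\psi}\ \sup_P\ E_P|\widehat\psi-\Psi(P)| .
\]
Here $\Theta$ and $\mathcal A$ range over classes of at most $e^{n\tau^2}$ functions from a finite set $\mathcal X$ to $[-1,1]$. The inner supremum is over all laws with design in $\Q$, with $|Y|,|W|\le1$, and with $\theta_P\in\Theta$ and $\alpha_P\in\mathcal A$. The estimator may depend on $\Q$ and on both classes.

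\subsection{The accretivity index}

For $0<p<\infty$ let $\phi_p(t)=\sgn(t)|t|^{p-1}$, and let $\phi_\infty(t)=\sgn(t)1\{|t|=1\}$. A \emph{pattern} is a function $v$ on the states of a design with $0<|v|\le1$ and $\max|v|=1$. For $1\le p\le\infty$ define
\[
\lambda_p(J)=\inf_{\text{patterns }v}\frac{\ip{\phi_p(v)}{Jv}}{\ip{\phi_p(v)}{v}},\qquad
\Lambda(p)=\max\Bigl\{\inf_{Q\in\Q}\lambda_p(J_Q),\ \inf_{Q\in\Q}\lambda_p(-J_Q)\Bigr\}.
\]
For $1<p<\infty$, the inequality $\Lambda(p)>0$ means that \eqref{eq:acc} holds uniformly over $\Q$, up to a common sign. The inequality $\Lambda(p)<0$ means that $\ip{\phi_p(v)}{J_Qv}$ takes both signs. The \emph{accretivity index} is
\[
\kappa=\sup\{\min(p,p'):\Lambda(p)>0\},
\]
with $\kappa=0$ if the set is empty. We call $\Q$ \emph{borderline} if $\Lambda$ is nowhere positive but vanishes somewhere. Lemma~\ref{lem:index} shows that $\kappa\in\{0\}\cup(1,2]$.

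\subsection{Main results}

\begin{theorem}[Characterization of second-order debiasing]\label{thm:iff}
Assume \ref{A1}--\ref{A3}. Then $\Rn(\tau)\lesssim n^{-1/2}+\tau^2$ holds for all $n$ and $\tau$ if and only if $\Lambda(2)>0$. In that case $\Rn(\tau)\asymp n^{-1/2}+\tau^2$.
\end{theorem}

Thus the positivity of the Hessian is the feature of M-estimation on which debiasing depends. The next theorem measures what is lost without it.

\begin{theorem}[Minimax exponent]\label{thm:exp}
Assume \ref{A1}--\ref{A3} and that $\Q$ is not borderline. For every $\varepsilon>0$,
\[
n^{-1/2}+\tau^{1+\kappa/2+\varepsilon}\ \lesssim\ \Rn(\tau)\ \lesssim\ n^{-1/2}+\tau^{1+\kappa/2-\varepsilon},
\]
with constants depending only on $\Q$ and $\varepsilon$. In particular, if $\tau=n^{-\beta}$ with $0<\beta<1/2$, root-$n$ estimation is possible for $\beta>1/(2+\kappa)$ and impossible for $\beta<1/(2+\kappa)$.
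\end{theorem}

The lower bound pools relabeled copies of finitely many fixed designs. Its inverse Jacobians are therefore bounded on every $L^p$, uniformly in $n$, and the loss of accuracy is not caused by ill-posedness.

\begin{corollary}[Example~\ref{ex:bell}, continued]\label{cor:bell}
Fix $M\ge1$, and let $\Q$ consist of all Bellman designs with discount $\gamma$, with $Q_{X'}\le MQ_X$, and with a positive probability of remaining at each state. If $\gamma^2M<1$, then $\Rn(\tau)\asymp n^{-1/2}+\tau^2$. Otherwise this fails, and Theorem~\ref{thm:exp} holds with
\[
\kappa=\frac{\log M}{\log(\gamma M)} .
\]
\end{corollary}

For any $M>1$, the threshold approaches $n^{-1/3}$ as $\gamma\uparrow1$. Long horizons and distribution shift thus make debiasing harder, but never impossible.

\begin{corollary}[Example~\ref{ex:iv}, continued]\label{cor:iv}
Let $\Q$ consist of all instrumental variable designs with $Q_{X'}=Q_X$, with $Q(X'=X\mid X)>0$, and with $\|J_Q^{-1}\|_{p\to p}\le2$ for every $p$. Then $\kappa=0$ and $\Rn(\tau)\asymp\tau$.
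\end{corollary}

Even with strong instruments, the first-order bound cannot be improved without some further assumption such as closedness.

\section{Automatic debiasing without a loss}\label{sec:est}

We describe the estimator in a form that also covers nonlinear and vector-valued equations. Let $\dot\rho_\theta(Z,c)$ and $\dot m_\theta(Z,c)$ be the derivatives of $\rho$ and $m$ at $\theta$ in the direction $c$. Given a finite class $\mathcal F$, a finite class $\mathcal U$ of test functions and a moment $G$, define the selector
\begin{equation}\label{eq:sel}
\widehat f\in\argmin_{f\in\mathcal F}\ \max_{c\in\mathcal U}\ \frac{|\mathbb P\,G(\cdot\,;f,c)|}{(\mathbb P|c(X)|^2)^{1/2}+\tau},
\end{equation}
where $\mathbb P$ is the empirical measure of one fold. Criteria of this kind are standard in adversarial estimation \citep{dikkala}. What matters here is the choice of $\mathcal U$.

Split the sample into three folds whose sizes differ by at most one.
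\begin{enumerate}
\item On the first fold, select $\theta_n\in\Theta$ using $G_1(Z;\theta,c)=c(X)^\top\rho(Z,\theta)$.
\item On the second, select $\alpha_n\in\mathcal A$ using $G_2(Z;\alpha,c)=\dot m_{\theta_n}(Z,c)-\alpha(X)^\top\dot\rho_{\theta_n}(Z,c)$.
\item On the third, evaluate $\Gamma(\theta_n,\alpha_n)=m(Z,\theta_n)-\alpha_n(X)^\top\rho(Z,\theta_n)$.
\end{enumerate}
Rotate the folds, and let $\widehat\psi_n$ be the average of the $n$ evaluations.

For model \eqref{eq:model}, both steps use the signed powers of differences between candidates:
\begin{equation}\label{eq:critics}
\mathcal U=\Bigl\{\phi_{1+j/n}\bigl(\tfrac12(f-f')\bigr):\ f,f'\in\Theta\ \text{ or }\ f,f'\in\mathcal A,\quad 1\le j\le n^2\Bigr\}.
\end{equation}
This class is built without reference to $J$. The classes $\Theta$ and $\mathcal A$ may be nets of larger classes, or libraries of fits obtained by any method from independent data.

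\section{Theoretical results}\label{sec:theory}

\subsection{Adaptation to the accretivity index}

The state space is now arbitrary.

\begin{theorem}\label{thm:lin}
In model \eqref{eq:model}, suppose that $|A|,|A'|\le L$, $P_{0,X'}\le LP_{0,X}$ and $|Y|,|W|,|\theta_0|,|\alpha_0|\le1$. Let $\Theta$ and $\mathcal A$ each contain at most $e^{n\tau^2}$ functions bounded by one. Suppose that $\theta_0$ and $\alpha_0$ are within $L^2$ distance $\epsilon\le\tau$ of $\Theta$ and $\mathcal A$, respectively. Use the test functions \eqref{eq:critics}.
\begin{enumerate}[label=(\roman*)]
\item $E|\widehat\psi_n-\Psi(P_0)|\le C\tau$, where $C$ depends only on $L$.
\item Suppose that $J$ or $-J$ satisfies \eqref{eq:acc} for some $p\in(1,\infty)$, and put $s=\min(p,p')$. Then
\[
E|\widehat\psi_n-\Psi(P_0)|\le C(n^{-1/2}+r_n),\qquad r_n=\tau^{1+s/2}+\epsilon\,\tau^{2-2/s},
\]
where $C$ depends only on $(L,p,\lambda)$.
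\item If in addition $r_n=o(n^{-1/2})$, then $\widehat\psi_n-\Psi(P_0)=P_n\chi_0+o_p(n^{-1/2})$.
\end{enumerate}
\end{theorem}

For any Bellman equation meeting these bounds, \eqref{eq:acc} holds for all large $p$. Part (iii) therefore applies whenever $\tau=O(n^{-1/3})$ and $\epsilon=O(n^{-1/2})$, whatever the discount and the amount of shift.

\subsection{Nonlinear and vector-valued equations}

Let $\mathcal H$ be a linear space of bounded functions from $\mathcal X$ to $\mathbb R^q$, and let $\mathcal H_1$ consist of those bounded by one. Let $\rho(Z,\theta)\in\mathbb R^q$ and $m(Z,\theta)\in\mathbb R$ depend on $\theta$ through $(\theta(X),\theta(X'))$. Put $Jh=E[\dot\rho_{\theta_0}(Z,h)\mid X]$.

\begin{enumerate}[label=\textbf{B\arabic*)},ref=B\arabic*]
\item\label{B1} \emph{(Smoothness).} $P_{0,X'}\le LP_{0,X}$. On the product of the unit balls, $\rho$, $m$ and their first derivatives are bounded by $L$, and the derivatives are $L$-Lipschitz.
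\item\label{B2} \emph{(Existence).} There are $\theta_0,\alpha_0\in\mathcal H_1$ such that $E[h(X)^\top\rho(Z,\theta_0)]=0$ and $E[\dot m_{\theta_0}(Z,h)]=\ip{\alpha_0}{Jh}$ for all $h\in\mathcal H$.
\item\label{B3} \emph{(Monotonicity).} There are $\lambda>0$ and known maps $\phi,\phi^*:\mathbb R^q\to\mathbb R^q$, which preserve $\mathcal H$ under composition and satisfy $|\phi(t)|,|\phi^*(t)|\le|t|$, such that for $\theta,\theta'\in\mathcal H_1$ and $h\in\mathcal H$,
\[
E\bigl[\phi(\theta-\theta')(X)^\top\{\rho(Z,\theta)-\rho(Z,\theta')\}\bigr]\ge\lambda\|\theta-\theta'\|^2,\qquad \ip h{J\phi^*(h)}\ge\lambda\|h\|^2 .
\]
\end{enumerate}

With both maps equal to the identity, \ref{B3} is strong monotonicity, and $\mathcal H$ may be any linear model, such as an additive one.

\begin{theorem}\label{thm:nonlin}
Assume \ref{B1}--\ref{B3}, and let $\Theta,\mathcal A\subset\mathcal H_1$ be finite. Put $\tau_\theta^2=n^{-1}\log(n|\Theta|)$ and $\delta_\theta=\tau_\theta+\min_{\theta\in\Theta}\|\theta-\theta_0\|$, and define $\tau_\alpha,\delta_\alpha$ likewise. Run step 1 with $\tau_\theta$ and the test functions $\phi(\theta-\theta')$, for $\theta,\theta'\in\Theta$. Run step 2 with $\tau_\alpha$ and $\phi^*(\alpha-\alpha')$, for $\alpha,\alpha'\in\mathcal A$. Then
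\[
E|\widehat\psi_n-\Psi(P_0)|\lesssim n^{-1/2}+\delta_\theta(\delta_\theta+\delta_\alpha).
\]
If $\delta_\alpha\to0$ and $\delta_\theta(\delta_\theta+\delta_\alpha)=o(n^{-1/2})$, then $\widehat\psi_n-\Psi(P_0)=P_n\chi_0+o_p(n^{-1/2})$.
\end{theorem}

These are the rate conditions familiar from M-estimation. In Theorems~\ref{thm:lin}(iii) and~\ref{thm:nonlin}, $\chi_0$ is a gradient of $\Psi$ (Appendix~\ref{app:upper}). The estimator is therefore efficient whenever the model is locally nonparametric. The sample variance of the evaluations in step 3 is consistent and gives Wald intervals.

For vector-valued equations, nonlinear test functions can compensate for a lack of definiteness. Define $\Rn$ as before, with $q\times q$ coefficients, $Y,W\in[-1,1]^q$ and $m(Z,\theta)=W^\top\theta(X)$.

\begin{corollary}[Example~\ref{ex:pt}, continued]\label{cor:hull}
Let $\mathcal J$ be a compact set of invertible $q\times q$ matrices of norm at most $L/2$. Let $\Q$ consist of all designs with $X'=X$, $A'=0$, $|A|\le L$, $Q(A=0\mid X)>0$ and $E[A\mid X]\in\mathcal J$. Then
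\[
\Rn(\tau)\asymp\begin{cases}n^{-1/2}+\tau^2&\text{if every matrix in $\conv\mathcal J$ is invertible},\\ \tau&\text{otherwise.}\end{cases}
\]
\end{corollary}

The same condition on the convex hull appears in the inverse function theorem of \citet{clarke}.

\section{Conclusion}

A doubly robust expansion shows how nuisance errors propagate, but not whether those errors can be made small. For the equations studied here, the second question is answered by the range of $p$ in which the Jacobian is accretive. M-estimands lie at $p=2$, which explains why they obey the $n^{-1/4}$ rule.

Several limits remain. Theorem~\ref{thm:exp} omits the borderline case and does not identify subpolynomial factors. We have not classified vector-valued equations that are not pointwise. The lower bounds are worst case over classes, and they allow signed weights and arbitrary dependence among $Y$, $W$ and the transition given $X$; further restrictions could improve the rates. Finally, \eqref{eq:sel} enumerates the candidates. This is practical for a library of fits but not for a large net.

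\appendix

\section{Proofs of the upper bounds}\label{app:upper}

\begin{lemma}[Selection]\label{lem:sel}
Suppose that $|c|\le2$, $|G|\le C_0$ and $P_0G(\cdot\,;f,c)^2\le C_0\|c\|^2$ for all $f\in\mathcal F$ and $c\in\mathcal U$. Suppose also that $n\tau^2\ge\log n$ and $|\mathcal F||\mathcal U|\le e^{C_0n\tau^2}$, and that some $f_*\in\mathcal F$ has $|P_0G(\cdot\,;f_*,c)|\le\eta\|c\|$ for all $c\in\mathcal U$. Then, with probability at least $1-1/n$,
\[
|P_0G(\cdot\,;\widehat f,c)|\lesssim(\tau+\eta)(\|c\|+\tau)\quad\text{for all }c\in\mathcal U .
\]
\end{lemma}

\begin{proof}
Apply Bernstein's inequality at level $(C_0+3)n\tau^2$ and take a union bound. With the stated probability, both $|(\mathbb P-P_0)G(\cdot\,;f,c)|$ and $|(\mathbb P-P_0)|c|^2|$ are $O(\tau(\|c\|+\tau))$ for all $f$ and $c$. The second bound makes the denominator in \eqref{eq:sel} comparable to $\|c\|+\tau$. The criterion is then $O(\tau+\eta)$ at $f_*$, and hence at $\widehat f$. The first bound transfers this to $P_0$.
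\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lin}]
Fix one rotation of the folds. Let $\theta_*,\alpha_*$ be the candidates closest to $\theta_0,\alpha_0$, and put $v=(\theta_n-\theta_*)/2$ and $u=(\alpha_n-\alpha_*)/2$. The means of $G_1$ and $G_2$ are $\ip c{J(\theta-\theta_0)}$ and $\ip{\alpha_0-\alpha}{Jc}$. Their second moments are $O(\|c\|^2)$ because $P_{0,X'}\le LP_{0,X}$. Lemma~\ref{lem:sel} applies with $\eta=O(\epsilon)$. With probability at least $1-2/n$,
\begin{equation}\label{eq:basic}
|\ip c{Jv}|+|\ip c{J^*u}|\lesssim\tau(\|c\|+\tau)\quad\text{for all }c\in\mathcal U .
\end{equation}
By \eqref{eq:dr}, the conditional bias is at most a constant times
\begin{equation}\label{eq:bias}
|\ip u{Jv}|+\epsilon(\|u\|+\|v\|)+\epsilon^2 .
\end{equation}
Taking $c=v=\phi_2(v)$ in \eqref{eq:basic} bounds this by $O(\tau)$. Since $\Gamma$ is bounded and the evaluation fold is independent, sampling error and the exceptional event add $O(n^{-1/2})$. This proves (i).

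For (ii), the maps $\phi_p$ and $\phi_{p'}$ are inverse to each other. Substituting $\phi_{p'}(h)$ into \eqref{eq:acc} shows that $J^*$ satisfies \eqref{eq:acc} with exponent $p'$, with the same sign and constant. Both \eqref{eq:basic} and \eqref{eq:bias} are symmetric in $(v,J)$ and $(u,J^*)$, so we may assume $p=s\le2$. For large $n$, the functions $\phi_p(v)$ and $\phi_{p'}(u)$ are uniformly within $O(1/n)=O(\tau^2)$ of members of $\mathcal U$, so \eqref{eq:basic} applies to them. Smaller $n$ are absorbed in the constant.

Since $2p-2\le p$, Jensen's inequality gives $\|\phi_p(v)\|\le\|v\|_p^{p-1}$. Hence
\[
\lambda\|v\|_p^p\lesssim\tau\|v\|_p^{p-1}+\tau^2 ,
\]
so $\|v\|_p\lesssim\tau$. As $|v|\le1$, we get $\|v\|^2\le\|v\|_p^p\lesssim\tau^p$. Taking $c=v$ in \eqref{eq:basic} now gives $|\ip u{Jv}|\lesssim\tau^{1+p/2}$.

Since $2p'-2\ge p'$ and $|u|\le1$, we have $\|\phi_{p'}(u)\|^2\le\|u\|_{p'}^{p'}$. The same argument gives $\|u\|_{p'}^{p'}\lesssim\tau^2$, so $\|u\|\lesssim\tau^{2/p'}=\tau^{2-2/p}$. Substitution in \eqref{eq:bias}, with $\epsilon\le\tau$, proves (ii).

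For (iii), the conditional bias is $o_p(n^{-1/2})$. Moreover $\|\Gamma(\theta_n,\alpha_n)-\Gamma(\theta_0,\alpha_0)\|_{L^2(P_0)}\lesssim\|u\|+\|v\|+\epsilon=o_p(1)$. Chebyshev's inequality, conditional on the training folds, shows that the centered fold average of this difference is $o_p(n^{-1/2})$. Summing over the folds completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nonlin}]
Let $\theta_*,\alpha_*$ be the closest candidates. By \ref{B1} and \ref{B2}, $|P_0G_1(\cdot\,;\theta_*,c)|\lesssim\delta_\theta\|c\|$ for $c\in\mathcal H$. Apply Lemma~\ref{lem:sel} and \ref{B3} with $c=\phi(\theta_n-\theta_*)$. With probability at least $1-1/n$,
\[
\lambda\|\theta_n-\theta_*\|^2\lesssim\delta_\theta(\|\theta_n-\theta_*\|+\delta_\theta),
\]
so $\|\theta_n-\theta_0\|\lesssim\delta_\theta$. Condition on the first fold and this event. The Lipschitz derivatives and the Cauchy--Schwarz inequality give
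\[
P_0G_2(\cdot\,;\alpha,c)=\ip{\alpha_0-\alpha}{Jc}+O(\delta_\theta\|c\|).
\]
Lemma~\ref{lem:sel} and \ref{B3}, with $c=\phi^*(\alpha_n-\alpha_*)$, then give $\|\alpha_n-\alpha_0\|\lesssim\delta_\theta+\delta_\alpha$ with probability at least $1-1/n$. By Taylor's theorem and \ref{B2},
\begin{equation}\label{eq:taylor}
P_0\Gamma(\theta,\alpha)-\Psi(P_0)=\ip{\alpha_0-\alpha}{J(\theta-\theta_0)}+O(\|\theta-\theta_0\|^2),\qquad\theta,\alpha\in\mathcal H_1 .
\end{equation}
Both claims now follow as in the previous proof.
\end{proof}

\paragraph{The gradient.}
Let $dP_t=(1+tg)\,dP_0$, with $g$ bounded and centered, be a submodel whose solutions $\theta_t$ are bounded by one. For a test function $c$ we have $P_0[c^\top\rho(\theta_t)]=-tP_0[g\,c^\top\rho(\theta_t)]=O(|t|\,\|c\|_1)$. Thus \eqref{eq:acc} gives $\|\theta_t-\theta_0\|_p=O(|t|)$, and \ref{B3} gives the same with $p=2$. Also
\[
\Psi(P_t)=P_t\Gamma(\theta_t,\alpha_0)=P_0\Gamma(\theta_t,\alpha_0)+tP_0[g\,\Gamma(\theta_t,\alpha_0)].
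\]
The first term is $\Psi(P_0)+O(t^2)$ by \eqref{eq:dr} or \eqref{eq:taylor}. The derivative at zero is therefore $P_0[g\chi_0]$.

\section{Proofs for Section~\ref{sec:minimax}}

\subsection{Structure of the index}

Say that $J$ \emph{changes sign at} $p\in(0,\infty]$ if $\ip{\phi_p(v)}{J_Qv}$ takes both signs as $Q$ ranges over $\Q$ and $v$ over its patterns. Use the same terminology for $J^*$.

\begin{lemma}\label{lem:index}
The set $I=\{p:\Lambda(p)>0\}$ is empty or a nondegenerate interval, so $\kappa\in\{0\}\cup(1,2]$. If $\Q$ is not borderline and $\kappa<2$, then one of $J$ and $J^*$ changes sign at every $p\in(\kappa,\infty]$.
\end{lemma}

\begin{proof}
We use two standard facts about a matrix $J$ \citep{lp,sod}. First,
\begin{equation}\label{eq:lp}
\inf_{t>0}\bigl\{-t^{-1}\log\|e^{-tJ}\|_{p\to p}\bigr\}=\inf\bigl\{\ip w{Jv}:\|v\|_p=\|w\|_{p'}=\ip wv=1\bigr\}.
\end{equation}
Second, for $p=\infty$ this number is $\min_x(J_{xx}-\sum_{y\ne x}|J_{xy}|)$, and for $p=1$ it is the same expression for $J^*$.

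After normalization, each pattern $v$ and $w=\phi_p(v)$ form an admissible pair in \eqref{eq:lp}. For $1<p<\infty$ these pairs are dense. For $p=\infty$ and $p=1$, the minimum is approached by patterns that equal one at $x$ and, with suitable signs, have modulus $1-\eta$ or $\eta$, respectively, elsewhere. Hence \eqref{eq:lp} equals $\lambda_p(J)$.

It follows that $\lambda_p(J)=\lambda_{p'}(J^*)$. By the Riesz--Thorin theorem, $\lambda_p(J)$ is concave in $1/p$; recall that a real matrix has the same $p\to p$ norm over $\mathbb R$ and $\mathbb C$. Thus the functions $\ell_\pm(p)=\inf_Q\lambda_p(\pm J_Q)$ are concave in $1/p$, and they are bounded by \ref{A1}.

Suppose that $I$ is nonempty, say $\ell_+>0$ somewhere. The constant pattern shows that $\ip1{J_Q1}>0$, so $\ell_-<0$ everywhere. By concavity and boundedness, $I=\{\ell_+>0\}$ is a nondegenerate interval and $\ell_+<0$ outside its closure. If $\kappa<2$, then either $\sup I=\kappa$ or $\inf I=\kappa/(\kappa-1)$. These cases give the claim for $J$ and $J^*$, respectively.

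Suppose that $I$ is empty and $\Q$ is not borderline. Then $J$ changes sign on $[1,\infty]$, and it remains to treat $0<p<1$. If some $J_Q$ has a nonzero off-diagonal entry in row $x$, choose a pattern on the other states with $\sum_{y\ne x}J_{xy}v(y)\ne0$, and set $v(x)=\pm\eta$. As $\eta\downarrow0$, the form diverges with opposite signs. If every $J_Q$ is diagonal, then diagonal entries of both signs occur. Patterns equal to one at such a state and to a small $\eta$ elsewhere give both signs.
\end{proof}

\subsection{From aggregation to a statistical lower bound}

Let $\Pi$ be a partition of the states of a design. For $v$ constant on cells, define $J_\Pi v=E[(Jv)(X)\mid\text{cell of }X]$. This is an operator on the functions constant on cells, and its adjoint is $(J^*)_\Pi$. The next two lemmas assume \ref{A1}--\ref{A3} and hold for $\mathbb R^q$-valued functions.

\begin{lemma}\label{lem:test}
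There is $c_0>0$, depending only on $L$ and $q$, with the following property. Let $Q\in\Q$, and let $u,v$ be constant on the cells of $\Pi$. If $|u|,|v|\le c_0\pi(Q)$ and $\|J_\Pi v\|,\|J_\Pi^*u\|\le\tau/2$, then $\Rn(\tau)\ge\frac12|\ip u{Jv}|$.
\end{lemma}

\begin{proof}
Write $\pi=\pi(Q)$. By \ref{A3}, we can realize $Q$ with a Bernoulli$(\pi)$ variable $D$, independent of $X$, such that $(X',A,A')=(X,a,a')$ when $D=1$. Define functions of $(X,D)$ by
\[
y=J_\Pi v+\frac D\pi(Jv-J_\Pi v),\qquad w=J_\Pi^*u+\frac D\pi(J^*u-J_\Pi^*u).
\]
Let $O$ consist of $D$, $A$, $A'$, the cells of $X$ and $X'$, and $1\{X=X'\}$. On $\{D=1\}$, the variable $O$ reveals only the cell of $X$. Therefore
\begin{equation}\label{eq:two}
E[(y,w)\mid X]=(Jv,J^*u),\qquad E[(y,w)\mid O]=(J_\Pi v,J_\Pi^*u).
\end{equation}
Choose $c_0\le1$ so that the absolute values of the coordinates of $(y,w)$ sum to at most one.

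\emph{The laws.} Let $N=\lfloor e^{n\tau^2}/2\rfloor$. Pool equally weighted copies of $Q$ indexed by $(\xi,j)\in\{\pm1\}^N\times\{1,\dots,T\}$. For $k\le N$ and $\zeta=\pm1$, give $(Y,W)\in\{\pm1\}^{2q}$ the conditional probabilities
\[
4^{-q}\{1+\xi_k(Y^\top y+\zeta\,W^\top w)\}.
\]
By the first identity in \eqref{eq:two}, this law has $\theta_P=\xi_kv$, $\alpha_P=\zeta\xi_ku$ and $\Psi(P)=\zeta\ip u{Jv}$. These functions form classes $\Theta$ and $\mathcal A$ of sizes at most $N$ and $2N$. Now relabel the states by a permutation within each cell of each copy. This leaves $\theta_P$, $\alpha_P$ and $\Psi(P)$ unchanged, and the design remains in $\Q$. Let $\mathbb M_\zeta$ be the law of the sample when $k$ and all permutations are drawn independently and uniformly.

\emph{Their distance.} Two observations fall in the same copy with probability at most $n^2/T$. Up to this error in total variation, we may draw fresh permutations for each observation. The relabeled pair of states is then uniform among pairs with the given cells and equality indicator. Each observation is thus obtained from $(\xi,j,O,Y,W)$ by a randomization that does not depend on $(k,\zeta)$.

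Take as reference the law under which $(Y,W)$ is uniform and independent of the other variables. By the second identity in \eqref{eq:two}, $(\xi,j,O,Y,W)$ has density $1+\xi_kg$ with respect to it, where $g=Y^\top J_\Pi v+\zeta W^\top J_\Pi^*u$. Under the reference law, $\xi$ is uniform and independent of $g$, and $Eg^2\le\tau^2/2$. The $\chi^2$ divergence of the mixture over $k$ is therefore
\[
N^{-1}\{(1+Eg^2)^n-1\}\le4e^{-n\tau^2/2}\le4n^{-1/2}.
\]
Hence $\mathrm{TV}(\mathbb M_+,\mathbb M_-)\le2n^{-1/4}+2n^2/T\le1/2$ for large $T$. The average risk of any estimator under the two mixtures is at least $|\ip u{Jv}|\{1-\mathrm{TV}(\mathbb M_+,\mathbb M_-)\}$.
\end{proof}

Fix a design $Q_0\in\Q$, and let $\sigma_0>0$ be the smallest singular value of $J_{Q_0}$.

\begin{lemma}\label{lem:tune}
Suppose that $Q\in\Q$ has a partition $\Pi$ whose cells all have mass at least $\mu$. If $0<\sigma\le\sigma_0$ and $\sigma_{\min}(J_\Pi)\le\sigma$, then
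\[
\Rn(\tau)\ge c\,\sigma\min\{\pi(Q)^2\mu,\ \tau^2/\sigma^2\},
\]
where $c>0$ depends only on $L$, $q$ and $Q_0$.
\end{lemma}

\begin{proof}
We form two designs with cells indexed by pairs $(E,x)$, where $E\in\Pi$ and $x$ is a state of $Q_0$. The first pools copies of $Q$ indexed by $x$, with weights $Q_0(X=x)$; its cell $(E,x)$ is the set $E$ in copy $x$. The second pools copies of $Q_0$ indexed by $E$, with weights $Q(X\in E)$; its cell $(E,x)$ is the state $x$ in copy $E$. Corresponding cells have equal mass. The aggregated operators are direct sums of copies of $J_\Pi$ and of $J_{Q_0}$, respectively.

Pool these designs with weights $1-t$ and $t$, and merge corresponding cells. The aggregated operator is the corresponding convex combination. Its smallest singular value is continuous in $t$, so it equals $\sigma$ for some $t\in[0,1]$. In that design, cell masses are at least $\mu'=\mu\min_xQ_0(X=x)$, and the probability in \ref{A3} is at least $\pi'=\pi(Q)\pi(Q_0)$.

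Take left and right singular vectors $u,v$ for $\sigma$, both of norm $h=\min\{c_0\pi'\sqrt{\mu'},\tau/(2\sigma)\}$. They are bounded by $h/\sqrt{\mu'}$, so Lemma~\ref{lem:test} applies, with $\ip u{Jv}=\sigma h^2$.
\end{proof}

We also have, for every family,
\begin{equation}\label{eq:easy}
\Rn(\tau)\gtrsim n^{-1/2}+\tau^2 .
\end{equation}
The second term follows from Lemma~\ref{lem:tune} with $Q=Q_0$, the partition into single states and $\sigma=\sigma_0$. For the first, fix sufficiently small $u,v$ on $Q_0$ with $\ip u{Jv}\ne0$. Give $(Y,W)$ the conditional probabilities $4^{-q}(1+Y^\top Jv\pm n^{-1/2}W^\top J^*u)$. These two laws have Kullback--Leibler divergence $O(1/n)$ and targets $\pm n^{-1/2}\ip u{Jv}$, so Le Cam's two-point bound applies.

\subsection{Cascades}

We return to $q=1$. The next lemma turns changes of sign into an exact cancellation with positive weights.

\begin{lemma}\label{lem:polya}
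Let $F_1,\dots,F_k$ be real polynomials such that $\min_iF_i(z)<0<\max_iF_i(z)$ for every $z\in[0,1]$. There are power series $w_i(z)=\sum_jw_{ij}z^j$ and constants $c,C,N>0$ such that $\sum_iw_iF_i=0$ and $c\le w_{ij}\le C(j+1)^N$ for all $i,j$.
\end{lemma}

\begin{proof}
For small $\eta>0$, the functions $g_i=\max(F_i,0)+\eta$ are positive and satisfy $F_+:=\sum_ig_iF_i>0$ on $[0,1]$. By the Weierstrass theorem we may replace them by polynomials with the same properties. Similarly, there are polynomials $h_i>0$ with $F_-:=\sum_ih_iF_i<0$ on $[0,1]$. The polynomials $a_i=h_iF_+-g_iF_-$ are positive on $[0,1]$, and $\sum_ia_iF_i=0$.

Put $w_i=a_i(z)(1-z)^{-N-1}$ for an integer $N$. Writing $a_i=\sum_la_{il}z^l$, we have
\[
w_{ij}=\binom{N+j}{j}\sum_la_{il}\prod_{e=0}^{l-1}\frac{(j-e)_+}{N+(j-e)_+}
=\binom{N+j}{j}\Bigl\{a_i\Bigl(\frac j{N+j}\Bigr)+O(1/N)\Bigr\}.
\]
The error is uniform in $j$, because $t\mapsto t/(N+t)$ is $1/N$-Lipschitz on $[0,\infty)$. Fix a large $N$ and use $1\le\binom{N+j}j\le(j+1)^N$.
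\end{proof}

Let $K$ denote either $J$ throughout or $J^*$ throughout. Take finitely many designs $Q_i\in\Q$ with patterns $v_i$ whose moduli lie in $\{1,b,\dots,b^d\}$, where $0<b<1$. Fix $r>0$, an integer $S$ and positive weights $w_{ij}$. The \emph{cascade} pools copies of $Q_i$ indexed by $(i,j,\pm)$, for $0\le j\le S$. Copy $(i,j,\pm)$ has mass $w_{ij}b^{-rj}/(2\Omega)$, where $\Omega$ is the normalizing constant. On that copy set $v=\pm b^jv_i$.

Put $f_{ik}=E_{Q_i}[\phi_r(v_i)Kv_i\,;|v_i|=b^k]$. On a copy with indices $(i,j)$, the event $v=b^l$ requires $|v_i|=b^{l-j}$, and on it $Kv=b^j\sgn(v_i)Kv_i$. Summing over copies gives, for $0\le l\le S$,
\begin{equation}\label{eq:cascade}
E[Kv\,;v=\pm b^l]=\pm\frac{b^{(1-r)l}}{2\Omega}\sum_i\sum_{j+k=l}w_{ij}f_{ik}.
\end{equation}

\begin{lemma}\label{lem:cascade}
Let $0<r<2$. If $K$ changes sign at every $p\in[r,\infty]$, there is $N$ such that $\Rn(\tau)\gtrsim\tau^{1+r/2}\{\log(1/\tau)\}^{-N/2}$ for all sufficiently small $\tau$.
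\end{lemma}

\begin{proof}
For each pattern, $p\mapsto\ip{\phi_p(v)}{Kv}$ is continuous on the compact set $[r,\infty]$. Finitely many pairs $(Q_i,v_i)$ therefore exhibit both signs at every such $p$, with a uniform margin. Round each $|v_i(x)|$ down to a power of $b$. Entries of modulus one are unchanged, and the other moduli stay in a compact subset of $(0,1)$ as $b\uparrow1$. The forms thus converge uniformly in $p$, and we may fix $b$ so that the property persists.

Let $F_i(z)=\sum_kf_{ik}z^k$. Then $F_i(b^{p-r})=\ip{\phi_p(v_i)}{Kv_i}$, with $z=0$ corresponding to $p=\infty$. Build the cascade with the weights from Lemma~\ref{lem:polya}. The double sum in \eqref{eq:cascade} is a coefficient of $\sum_iw_iF_i$, so it vanishes.

Let $S\ge1$ be the least integer with $Bb^S\le\tau$. Let $\Pi$ consist of the cells $\{v=b^l\}$ and $\{v=-b^l\}$ for $0\le l<S$, together with $\{|v|\le b^S\}$. The mean of $Kv$ vanishes on the last cell by symmetry, and on the others by \eqref{eq:cascade}. The function $\widetilde v=v1\{|v|>b^S\}$ is constant on cells and differs from $v$ by at most $b^S$. Hence $\|K_\Pi\widetilde v\|\le Bb^S\le\tau$.

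We have $\Omega\lesssim(S+1)^Nb^{-rS}$. Each cell contains a state with $|v_1|=1$ from some copy $(1,l,\pm)$, and so has mass at least a constant times $1/\Omega$. All cell masses are therefore at least
\[
\mu:=c\,\tau^r\{\log(1/\tau)\}^{-N}
\]
for a suitable $c>0$. Since $\widetilde v=1$ on one cell, $\|\widetilde v\|\ge\sqrt\mu$. A square matrix and its adjoint have the same singular values, so $\sigma_{\min}(J_\Pi)\le\sigma:=\tau/\sqrt\mu$.

Because $r<2$, we have $\sigma\le\sigma_0$ for small $\tau$. The probability in \ref{A3} is at least $\min_i\pi(Q_i)$, which does not depend on $\tau$. Lemma~\ref{lem:tune} gives $\Rn(\tau)\gtrsim\sigma\mu=\tau\sqrt\mu$.
\end{proof}

\subsection{Proofs of the main theorems}

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
If $\kappa=0$, the upper bound is Theorem~\ref{thm:lin}(i). Otherwise, Lemma~\ref{lem:index} provides $p\in(1,\infty)$ with $\Lambda(p)>0$ and $\min(p,p')>\kappa-2\varepsilon$, and Theorem~\ref{thm:lin}(ii) applies with $\epsilon=0$.

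If $\kappa=2$, the lower bound is \eqref{eq:easy}. Otherwise, choose $r$ with $\kappa<r<\min(2,\kappa+\varepsilon)$, and combine \eqref{eq:easy} with Lemmas~\ref{lem:index} and~\ref{lem:cascade}. Values of $\tau$ bounded away from zero are covered by \eqref{eq:easy}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iff}]
If $\Lambda(2)>0$, use Theorem~\ref{thm:lin}(ii) with $p=2$, together with \eqref{eq:easy}.

Suppose that $\Lambda(2)\le0$, and fix $\sigma\in(0,\sigma_0]$. By pooling with varying weights, the quotients $\ip v{J_Qv}/\|v\|^2$ over all designs and patterns form an interval. Zero lies in its closure. After rounding, we obtain a pattern $v_1$ with moduli in $\{1,\dots,b^d\}$ whose quotient $\eta$ satisfies $|\eta|<\sigma$.

Build the cascade from this pattern, with $K=J$, $r=2$ and $w_{1j}=1$, and partition it by the value of $v$. Then $\|v\|^2=(S+1)\|v_1\|^2/\Omega$. Each level $\{|v|=b^l\}$ contributes at most $\|v_1\|^2/\Omega$ to this sum, with equality for $d\le l\le S$. On the latter levels, \eqref{eq:cascade} gives $J_\Pi v=\eta v$. There are at most $2d$ other levels, and $|Jv|\le Bb^{-d}|v|$ everywhere. Thus
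\[
\frac{\|J_\Pi v\|^2}{\|v\|^2}\le\eta^2+\frac{2dB^2b^{-2d}}{S+1}\le\sigma^2
\]
for some fixed large $S$. Lemma~\ref{lem:tune} with $\tau=n^{-1/4}$ gives $\liminf_n\sqrt n\,\Rn(n^{-1/4})\ge c/\sigma$. Since $c$ does not depend on $\sigma$, the second-order bound fails.
\end{proof}

\section{Proofs for the examples}

Each of the three families satisfies \ref{A1}--\ref{A3}, since its defining conditions can be checked copy by copy.

\begin{proof}[Proof of Corollary~\ref{cor:bell}]
For $p<\infty$, H\"older's inequality gives $E[|v(X)|^{p-1}|v(X')|]\le M^{1/p}\|v\|_p^p$. Hence $\lambda_p(J_Q)\ge1-\gamma M^{1/p}$.

For the reverse bound, take the cycle $x\mapsto x+1$ on $\{0,\dots,k\}$, with masses proportional to $M^{-x}$, and let $v(x)=M^{(x-k)/p}$. Then $Q_{X'}\le MQ_X$, and $E[v(X)^{p-1}v(X')]\ge\frac k{k+1}M^{1/p}\|v\|_p^p$. Adding a holding probability $\pi$ preserves the bound on $Q_{X'}$. Letting $\pi\to0$ and $k\to\infty$ shows that $\inf_Q\lambda_p(J_Q)=1-\gamma M^{1/p}$.

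The constant pattern gives $\lambda_p(-J_Q)<0$. Thus $\Lambda(p)>0$ exactly when $p>p_0:=\log M/\log(1/\gamma)$. We have $p_0<2$ if and only if $\gamma^2M<1$. Otherwise $\kappa=p_0/(p_0-1)=\log M/\log(\gamma M)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:iv}]
On two equally likely states, let $J=\frac14I+\frac34U$, where $U$ swaps the states. Its inverse is $-\frac12I+\frac32U$, so the design belongs to $\Q$. The patterns $(1,1)$ and $(1,-1)$ have quotients $1$ and $-\frac12$ for every $p$, so $\kappa=0$.

Pool three copies with weights $\frac16,\frac16,\frac23$, and let $v$ equal $(1,1)$, $(-1,-1)$ and $(1,-1)$ on them. The partition by the value of $v$ has two cells of mass $\frac12$, and $J_\Pi v=0$. Lemma~\ref{lem:tune} with $\sigma=\sigma_0\tau$ gives $\Rn(\tau)\gtrsim\tau$. Theorem~\ref{thm:lin}(i) gives the reverse bound.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:hull}]
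Suppose that $\lambda=\min_{H\in\conv\mathcal J}\sigma_{\min}(H)>0$. For $t\ne0$, let $z(t)$ be the point of smallest norm in the convex set $\{Ht:H\in\conv\mathcal J\}$. Put $\phi(t)=|t|z(t)/|z(t)|$ and $\phi(0)=0$. The projection inequality gives
\[
\phi(t)^\top Ht\ge|t|\,|z(t)|\ge\lambda|t|^2\quad\text{for all }H\in\conv\mathcal J .
\]
Define $\phi^*$ in the same way from the transposes. Then \ref{B3} holds with $\mathcal H$ the space of all functions, and Theorem~\ref{thm:nonlin} and \eqref{eq:easy} give the first case.

Otherwise, some convex combination $\sum_xw_xH_x$ of members of $\mathcal J$ is singular. Give state $x$ mass $w_x$, and let $A$ equal $2H_x$ or $0$ with equal probability. For the partition with one cell, $J_\Pi$ is singular, and Lemma~\ref{lem:tune} with $\sigma=\sigma_0\tau$ gives $\Rn(\tau)\gtrsim\tau$. The proof of Theorem~\ref{thm:lin}(i) uses only the test functions $(\theta-\theta')/2$. It applies unchanged to vector-valued functions and gives the reverse bound.
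\end{proof}

\end{document}
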